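\documentclass[11pt,reqno]{amsart}

\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\makeatletter
\renewcommand{\paragraph}{\@startsection{paragraph}{4}%
  {\z@}{1.25ex \@plus .5ex \@minus .2ex}{-1em}%
  {\normalfont\normalsize\bfseries}}
\makeatother

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\pLiminf}{\operatorname*{\Pp\text{-}\liminf}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dd}{\,\mathrm d}
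\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\pen}{\mathfrak p}
\newcommand{\XiEK}{\Xi^{\mathrm{EK}}}

\title[A short proof of the Eyring--Kramers bound]{A Short Proof of the
Aggregate Eyring--Kramers Bound for Even Spherical Spin Glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 82D30, 60K35; Secondary 60G15, 82C44, 60B20}
\keywords{Spherical spin glass, Langevin dynamics, spectral gap,
Eyring--Kramers bound, cubic-regularized Newton step}

\begin{document}

\begin{abstract}
Badiei Khuzani proved a low-temperature lower bound of Eyring--Kramers
type on the relaxation time of Langevin dynamics for spherical spin
glasses whose mixture has finitely many even degrees, all at least four,
and whose landscape thresholds satisfy $E_0>E_1>E_2$. We give a short
proof, with the same exponent and the same error $O(\beta^{-1/2})$. Our
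test function takes one regularized Newton step and records the basin in
which it lands. Wherever this function varies, the energy, gradient and
Hessian at that same point satisfy two explicit inequalities. The Gibbs
weight of such points is then bounded by Fubini's theorem and a Gaussian
integral, with no local construction at the saddles. The inequality we
obtain does not need the assumption on the thresholds, and its constants
are explicit, though very large.
\end{abstract}

\maketitle

\section{Introduction}

At low temperature, Langevin dynamics for a spherical spin glass in
dimension $N$ can remain in one well for a time exponential in $N$
\citep{GJ19}. The spectral gap $\gamma_{N,\beta}$ measures this
trapping, and one would like to read its exponent off the landscape. The
relevant level is $-NE_1$, below which, to leading order, every critical
point is a local minimum \citep{ABC13,AB13}. For even mixtures,
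\citet{BK26} deduced that $-\frac1N\log\gamma_{N,\beta}$ is
asymptotically at least $F_\xi(\beta)-\beta E_1$, where $F_\xi$ is the
free energy. The main theorem of that paper, the \emph{aggregate
Eyring--Kramers bound}, adds to this exponent the quantity
\[
 \tfrac12\log(\beta e)-\XiEK(-E_1)-O(\beta^{-1/2})
\]
for large $\beta$, under a strict separation assumption on three
landscape thresholds. The function $\XiEK$ is the annealed complexity of
index-one saddles with the Hessian determinant raised to the power
$\frac12$ instead of $1$.

The original proof builds a test function saddle by saddle. It
establishes a uniform gap in the stable directions, constructs stable
manifolds with estimates independent of $N$, places a profile across
each of them, and glues the profiles by a modulus argument. Their
energies are summed by a weighted Kac--Rice formula, and saddles with an
exponentially small negative eigenvalue are treated separately.

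This paper replaces all of those steps by one observation. The sphere
contains a bottleneck described by \emph{pointwise} inequalities between
the energy, the gradient and the Hessian. Its expected Gibbs weight can
therefore be computed at a single fixed point, where the gradient is
independent of the other two quantities.

\paragraph{Contributions.}
\begin{itemize}
 \item We prove the aggregate Eyring--Kramers bound in full
 (Theorem~\ref{thm:main} and Corollary~\ref{cor:ek}). The argument has
 a deterministic half, which is a Taylor expansion for one Newton step
 (Section~\ref{sec:bottleneck}), and a probabilistic half, which is a
 Gaussian integral (Section~\ref{sec:mass}). The Kac--Rice formula is
 used once, to exclude saddles below $-NE_1$.
 \item The bound holds for every finite mixture of even degrees at least
 four, with no assumption on the thresholds. Both the error constant and
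 the admissible range of $\beta$ are explicit. Computable constants were
 asked for in \citet[Section~10]{BK26}; ours are far from optimized.
\end{itemize}

\subsection{Related work}

\paragraph{Landscape complexity.}
The description of the Hessian as a shifted GOE matrix and the layering
of critical points by index are due to \citet{ABC13} for pure models and
to \citet{AB13} for mixtures; see also the earlier work of
\citet{Fy04}. We use the rate functions in the form given by
\citet{BK26}. The estimates of Section~\ref{sec:prelim} are of a
standard kind and have close counterparts there. We prove them so that
no result of that paper is used.

\paragraph{Spectral gaps.}
\citet{GJ19} and \citet{BJ18} proved exponentially slow mixing by
locating regions of small Gibbs mass between regions of large mass, and
our test function is of this usual bottleneck type. The idea of giving
opposite signs to antipodal wells, so that the test function has mean
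zero, is taken from \citet{BK26}, whose proof of the aggregate bound is
the only earlier one we know. For a fixed potential in fixed dimension,
sharp Eyring--Kramers asymptotics are proved in \citet{BEGK04} and
\citet{MS14}.

\paragraph{Newton's method.}
Our two deterministic tools come from optimization. The cubic-regularized
Newton step, with its bounds on the new function value and the new
gradient, is that of \citet{NP06}. We apply it with the positive part of
the Hessian, which makes the step a continuous function of the starting
point. Lemma~\ref{lem:basin} is a gradient-flow version of the
convergence criterion of \citet{Ka48}. What we add is the use of these
tools to describe a bottleneck and to compute its weight.

\section{Notation and preliminaries}\label{sec:prelim}

\subsection{The model and the standing assumption}

\begin{definition}[Standing assumption]\label{def:mixture}
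The mixture is $\xi(q)=\sum_{p\in P}\gamma_p^2q^p$, where $P$ is a finite
set of even integers $p\ge4$ and $\xi(1)=1$.
\end{definition}

Write $\xi'=\xi'(1)$, $\xi''=\xi''(1)$ and $v^2=\xi'+\xi''-(\xi')^2$.
The number $v^2$ is the variance of $p$ under the weights $\gamma_p^2$.
From $v^2\ge0$ and $\xi''\ge3\xi'\ge12$ we get
\begin{equation}\label{eq:xi}
 \sqrt{\xi''}>3,\qquad \xi'/\sqrt{\xi''}\le2/\sqrt3<1.2.
\end{equation}

Let $Y^{(p)}$, $p\in P$, be $p$-linear forms on $\R^N$ whose
coefficients are independent standard Gaussians. We work on the unit
sphere $S\subset\R^N$, which has dimension $n=N-1$ and uniform
probability measure $\nu$, and put
\[
 h(x)=\frac1{\sqrt N}\sum_{p\in P}\gamma_pY^{(p)}(x,\dots,x),\qquad
 Z_{N,\beta}=\int_Se^{-\beta Nh}\dd\nu,\qquad
 \dd\pi=\frac{e^{-\beta Nh}}{Z_{N,\beta}}\dd\nu .
\]
The usual Hamiltonian on the sphere of radius $\sqrt N$ is
$H_N(\sigma)=Nh(\sigma/\sqrt N)$. After rescaling, the spectral gap of
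its Langevin generator $\Delta-\beta\langle\nabla H_N,\nabla\,\cdot\,\rangle$
is
\begin{equation}\label{eq:gap}
 \gamma_{N,\beta}
 =\inf_f\frac{\int_S|\nabla f|^2\dd\pi}{N\Var_\pi(f)},
\end{equation}
where $f$ ranges over nonconstant Lipschitz functions on $S$. By
\citet{Ta06}, $\frac1N\log Z_{N,\beta}$ converges in probability to a
constant $F_\xi(\beta)$ for each $\beta>0$.

\subsection{Rate functions and the saddle threshold}

Let $\rho_{\mathrm{sc}}(s)=\frac1{2\pi}\sqrt{(4-s^2)_+}$ and
\[
 \Omega(t)=\int\log|s-t|\,\rho_{\mathrm{sc}}(s)\dd s,\qquad
 J(t)=\frac12\int_{\min\{t,-2\}}^{-2}\sqrt{s^2-4}\dd s .
\]
Recall that $\Omega(0)=-\frac12$ and
$\Omega'(t)=\frac12\bigl(t-\operatorname{sgn}(t)\sqrt{(t^2-4)_+}\bigr)$.
Hence
\begin{equation}\label{eq:lip}
 \Omega\ge-\tfrac12,\qquad|\Omega'|\le1,\qquad
 |J'(t)|\le\tfrac12\max\{-t,0\}.
\end{equation}
For $u,\omega\in\R$ set
\[
 t(u,\omega)=\frac{\xi'u+\omega}{\sqrt{\xi''}},\qquad
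 D(u,\omega)=\tfrac12\log\xi''+\Omega(t(u,\omega)),\qquad
 \pen(\omega)=\frac{\omega^2}{2v^2}.
\]
When $v=0$, we take $\pen(0)=0$ and $\pen=+\infty$ elsewhere. For
$r\in\{\frac12,1\}$ define
\begin{equation}\label{eq:Psi}
 \Psi_r(u,\omega)=\tfrac12-\tfrac12\log\xi'-\tfrac12u^2-\pen(\omega)
 +rD(u,\omega)-J(t(u,\omega)).
\end{equation}
The saddle complexity, the conductance complexity and the saddle
threshold are
\[
 \Theta_1(u)=\sup_\omega\Psi_1(u,\omega),\quad
 \XiEK(u)=\sup_\omega\Psi_{1/2}(u,\omega),\quad
 E_1=\sup\{a>0:\Theta_1(-a)\ge0\}.
\]
These are $\Theta_{1,\xi}$, $\Xi^{\mathrm{EK}}_{1,\xi}$ and $E_1(\xi)$
in \citet{BK26}.\footnote{The set defining $E_1$ is bounded because
$\Omega$ grows logarithmically. It is nonempty because the minimizer of
$u^2/2+\pen(\omega)$ on $\{t=-2\}$ has $u<0$ and
$\Psi_1=\frac12\log c-\frac{c-1}{c+1}>0$, where $c=\xi''/\xi'\ge3$.}
That paper also uses the threshold $E_2$, defined with $2J$ in place of
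$J$, and the limit $-E_0$ of $\min h$. Neither enters our proof.

All our constants are expressed through
\begin{equation}\label{eq:L}
 L=E_1+2\sum_{p\in P}|\gamma_p|\,p^4>512,
\end{equation}
and all our estimates take place on the compact set
\[
 \cK=\{(u,\omega):\ |u|\le L,\ |t(u,\omega)|\le L,\ \pen(\omega)<\infty\}.
\]

\subsection{One-point law and derivative bounds}

Let $g(x)$ and $A(x)$ be the Riemannian gradient and Hessian of $h$ at
$x\in S$. Let $W(x)$ be the radial derivative of the polynomial $h$, and
put $\omega_N(x)=W(x)-\xi'h(x)$. For a symmetric matrix $A$, we write
$\lambda_1(A)$ for the smallest eigenvalue and $A_+$ for the matrix
obtained by replacing the negative eigenvalues by zero. Scalars added to
matrices stand for multiples of the identity. Finally, $G$ is an
$n\times n$ GOE matrix with $\E G_{ij}^2=(1+\delta_{ij})/n$, and
\[
 A_{u,\omega}=\sqrt{\xi''}\,\bigl(\sqrt{n/N}\,G-t(u,\omega)\bigr).
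\]
The next three lemmas are routine. They are proved in
Appendices~\ref{app:goe} and~\ref{app:geometry}.

\begin{lemma}[One-point law]\label{lem:law}
At each fixed $x\in S$ one has $A=A_{h,\omega_N}$, where $G$,
$h\sim\mathcal N(0,1/N)$, $\omega_N\sim\mathcal N(0,v^2/N)$ and
$g\sim\mathcal N(0,\xi'I_n/N)$ are independent.
\end{lemma}

In particular, integrating the Gaussian density of $(h,\omega_N)$, or of
$h$ alone if $v=0$, gives
\begin{equation}\label{eq:laplace}
 \E\bigl[e^{N\varphi(h,\omega_N)};(h,\omega_N)\in\cK'\bigr]
 \le O(N)\exp\Bigl(N\sup_{\cK'}
 \bigl\{\varphi(u,\omega)-\tfrac12u^2-\pen(\omega)\bigr\}\Bigr)
\end{equation}
for every closed $\cK'\subset\cK$ and continuous $\varphi$.

\begin{lemma}[Derivative bounds]\label{lem:derivatives}
With probability tending to one, at every $x\in S$ and for every unit
tangent vector $e$,
\begin{equation}\label{eq:derivatives}
 (h,\omega_N)\in\cK,\qquad|g|\le L,\qquad\|\nabla_eA\|_{\mathrm{op}}\le L.
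\end{equation}
\end{lemma}

\begin{lemma}[Determinant bounds]\label{lem:det}
Fix $\eta>0$. Uniformly in $(u,\omega)\in\cK$, with $A=A_{u,\omega}$,
$D=D(u,\omega)$ and $t=t(u,\omega)$,
\begin{align}
 \E\bigl[|\det A|;\ \lambda_1(A)\le0\bigr]
 &\le e^{N(D-J(t)+o(1))},\label{eq:det-one}\\
 \E\bigl[\det(A_++\eta)^{1/2};\ \lambda_1(A)\le3\eta\bigr]
 &\le e^{N(D/2-J(t)+L\eta+o(1))}.\label{eq:det-half}
\end{align}
\end{lemma}

\subsection{Critical points below the threshold}

\begin{proposition}[No low saddles]\label{prop:layer}
Fix $a>E_1$. With probability tending to one,
\begin{equation}\label{eq:layer}
 \lambda_1(A)>0\quad\text{at every critical point with }h\le-a.
\end{equation}
\end{proposition}

\begin{proof}
The field $h$ is smooth and its gradient has a nondegenerate law. The
Kac--Rice formula \citep[Theorems~6.2 and~6.4, Proposition~6.5]{AW09},
together with isotropy and Lemma~\ref{lem:law}, therefore says the
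following. For a Borel set $I\subset\R^3$, the expected number of
critical points with $(h,\omega_N,\lambda_1(A))\in I$ is
\[
 \vol(S)\Bigl(\frac N{2\pi\xi'}\Bigr)^{n/2}
 \E\bigl[|\det A|;\ (h,\omega_N,\lambda_1(A))\in I\bigr].
\]
By Stirling's formula the prefactor is $(e/\xi')^{N/2}e^{o(N)}$. Let
$\cK'=\cK\cap\{u\le-a\}$ and $I=\cK'\times(-\infty,0]$. By
\eqref{eq:det-one} and \eqref{eq:laplace}, the expected number is at most
$\exp(N\sup_{\cK'}\Psi_1+o(N))$. This tends to zero, because $\Psi_1$ is
continuous and negative on the compact set $\cK'$. Markov's inequality
and Lemma~\ref{lem:derivatives} finish the proof.
\end{proof}

\section{Main results}

We write $\pLiminf X_N\ge c$ if $\Pp(X_N<c-\varepsilon)\to0$ for every
$\varepsilon>0$.

\begin{theorem}[Eyring--Kramers bound with explicit constants]\label{thm:main}
Let $\xi$ satisfy Definition~\ref{def:mixture} and let $L$ be given by
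\eqref{eq:L}. For every fixed $\beta\ge8L$,
\begin{equation}\label{eq:main}
 \pLiminf_{N\to\infty}\Bigl(-\frac1N\log\gamma_{N,\beta}\Bigr)
 \ge F_\xi(\beta)-\beta E_1+\frac12\log(\beta e)-\XiEK(-E_1)
 -\frac{L^3}{\sqrt\beta}.
\end{equation}
\end{theorem}

\begin{corollary}[Aggregate form]\label{cor:ek}
Let $\xi$ satisfy Definition~\ref{def:mixture}. For $b<E_1$ put
\[
 \Lambda^{\mathrm{EK}}_{\xi,\beta}(b)=-\tfrac12\log(\beta e)
 +\sup_{u\in[-E_1,-b]}\{-\beta u+\XiEK(u)\}.
\]
For every $b<E_1$ and every fixed $\beta\ge8L$,
\[
 \pLiminf_{N\to\infty}\Bigl(-\frac1N\log\gamma_{N,\beta}\Bigr)
 \ge F_\xi(\beta)-\max\Bigl\{\beta b,\
 \Lambda^{\mathrm{EK}}_{\xi,\beta}(b)+\frac{L^3}{\sqrt\beta}\Bigr\}.
\]
\end{corollary}

\begin{proof}
Bound the supremum from below by its value at $u=-E_1$ and apply
\eqref{eq:main}.
\end{proof}

When $E_0>E_1>E_2$, Corollary~\ref{cor:ek} gives Theorem~10 of
\citet{BK26}, with any $b_*\in(E_2,E_1)$, $C_{\xi,b}=L^3$ and
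$\beta_0(\xi,b)=8L$. The variational form of that theorem follows by
optimizing over $b$, and its low-temperature form (Corollary~11 there)
is \eqref{eq:main}.

\begin{corollary}[Explicit onset of the improvement]\label{cor:onset}
Let $\xi$ satisfy Definition~\ref{def:mixture}. Then
$-\XiEK(-E_1)\ge\frac14\log\xi''-\frac14>0$. For $\beta\ge L^6$, the
right side of \eqref{eq:main} exceeds $F_\xi(\beta)-\beta E_1$ by more
than $\frac12\log(\beta/e)$.
\end{corollary}

\begin{proof}
By \eqref{eq:lip},
$\Psi_{1/2}=\Psi_1-\frac12D\le\Psi_1-\frac14\log\xi''+\frac14$. Letting
$u\uparrow-E_1$ shows that $\Psi_1(-E_1,\omega)\le0$ for every $\omega$.
This proves the first claim, and the second follows from
$L^3/\sqrt\beta\le1$.
\end{proof}

\subsection{Reading the exponent}

The proof is organized around the sets
\begin{equation}\label{eq:B}
 \cB(a,\eta)=\Bigl\{x\in S:\ \lambda_1(A)\le3\eta,\quad
 h+a\ge\tfrac12\langle g,(A_++\eta)^{-1}g\rangle+\frac{\eta^3}{3L^2}\Bigr\},
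 \qquad\eta>0.
\end{equation}
For $a$ just above $E_1$, finitely many of them cover a bottleneck. Each
term of \eqref{eq:main} can be traced to this definition. The second
inequality forces $h\ge-a$, which gives $\beta E_1$. It also confines
$g$ to an ellipsoid, which gives $\frac12\log\beta$ and the half
determinant. The first inequality gives the outlier cost $J$, up to a
loss $O(\eta)$. The cubic term offsets that loss by a multiple of
$\beta\eta^3$, and the worst case, $\eta\asymp\beta^{-1/2}$, gives the
error term.

\section{A bottleneck from one Newton step}\label{sec:bottleneck}

This section is deterministic. We fix $a\in\R$ and a realization of the
even function $h$ that satisfies \eqref{eq:derivatives} and
\eqref{eq:layer}.

\subsection{Basins}

Call a critical point with $\lambda_1(A)>0$ a \emph{well}. Its basin is
the set of points whose orbit under $\dot y=-g(y)$ converges to it. Wells
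are asymptotically stable, so their basins are disjoint open sets; let
$U$ be their union. Since $h$ is even, the wells come in pairs
$\{m,-m\}$ with antipodal basins. Giving opposite signs to the two basins
of each pair defines a locally constant odd function
$\chi:U\to\{-1,1\}$.

\begin{lemma}[Points outside the basins]\label{lem:basin}
If $y\notin U$, then $h(y)>-a$ and $\lambda_1(A(y))\le\sqrt{2L|g(y)|}$.
\end{lemma}

\begin{proof}
The orbit of $y$ accumulates at a critical point $z$ with
$h(z)\le h(y)$. As $y\notin U$, the point $z$ is not a well, so
$h(z)>-a$ by \eqref{eq:layer}.

Along the orbit, $\lambda=\lambda_1(A)$ and $|g|$ are Lipschitz functions
of the time $s$. Almost everywhere they satisfy
$\frac{\mathrm d}{\mathrm ds}\lambda\ge-L|g|$ and
$\frac{\mathrm d}{\mathrm ds}|g|\le-\lambda|g|$. Hence $\lambda^2-2L|g|$
is nondecreasing as long as $\lambda>0$. If initially
$\lambda>\sqrt{2L|g|}$, then $\lambda$ stays above a positive constant
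for all time. This would make $z$ a well, a contradiction.
\end{proof}

\subsection{The Newton step}

For $x\in S$, let $w=w(x)\in T_xS$ be the minimizer of the strictly
convex function
\[
 w\longmapsto\langle g,w\rangle+\tfrac12\langle w,A_+w\rangle
 +\tfrac L3|w|^3,
\]
where $g=g(x)$ and $A=A(x)$. It satisfies
\begin{equation}\label{eq:step}
 g=-(A_++\eta_x)w,\qquad\text{where }\eta_x=L|w|.
\end{equation}
Thus $L|w|^2\le|g|\le L$, so that $|w|\le1$ and $\eta_x\le L$. Put
$\Phi(x)=\exp_xw(x)$. The map $\Phi$ is continuous because the minimizer
is unique and bounded, and it is odd because $h$ is even. Therefore
\[
 \Sigma=\{x\in S:\Phi(x)\notin U\}
\]
is closed and symmetric, and $\chi\circ\Phi$ is odd and locally constant
on $S\setminus\Sigma$.

\begin{lemma}[Pointwise inequalities on $\Sigma$]\label{lem:newton}
At every $x\in\Sigma$, and for every $\eta>\eta_x$,
\[
 \lambda_1(A)\le3\eta_x,\qquad
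 h+a\ge\tfrac12\langle g,(A_++\eta)^{-1}g\rangle+\frac{\eta_x^3}{3L^2}.
\]
\end{lemma}

\begin{proof}
Let $y=\Phi(x)$ and $B=A_++\eta_x$, so that $g=-Bw$ and $A\le B-L|w|$.
Lemma~\ref{lem:basin} and Taylor's formula along the geodesic from $x$
to $y$ give
\[
 -a<h(y)\le h(x)+\langle g,w\rangle+\tfrac12\langle w,Aw\rangle
 +\tfrac L6|w|^3
 \le h(x)-\tfrac12\langle w,Bw\rangle-\tfrac L3|w|^3 .
\]
Since
$\langle w,Bw\rangle\ge\langle Bw,(A_++\eta)^{-1}Bw\rangle$, this is the
second inequality.

For the first we may assume $\lambda_1(A)>0$, so that $A=A_+$. Taylor's
formula for the gradient, under parallel transport, and \eqref{eq:step}
give
\[
 |g(y)|\le|g+Aw|+\tfrac L2|w|^2=\tfrac32L|w|^2 .
\]
By Lemma~\ref{lem:basin},
$\lambda_1(A)\le\lambda_1(A(y))+L|w|\le(\sqrt3+1)L|w|\le3\eta_x$.
\end{proof}

\subsection{The test function}

\begin{proposition}[Bottleneck inequality]\label{prop:bottleneck}
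Let $\delta\in(0,1)$, and let $N$ be sufficiently large in terms of $L$
and $\delta$. If \eqref{eq:derivatives} and \eqref{eq:layer} hold, then
for every $\beta>0$,
\[
 \gamma_{N,\beta}\le(N+1)\sum_{\eta\in\delta\Z\cap(0,2L]}
 \pi\bigl(\cB(a+9\delta,\eta)\bigr).
\]
\end{proposition}

\begin{proof}
Let $T=\{x:\dist(x,\Sigma)\le1/N\}$. Set $f=0$ on $\Sigma$ and
\[
 f(x)=\chi(\Phi(x))\min\{1,N\dist(x,\Sigma)\}\qquad(x\notin\Sigma).
\]
A geodesic joining points where $f$ has opposite signs must meet
$\Sigma$, so $f$ is $N$-Lipschitz. Outside $T$ it is locally constant
with values $\pm1$. It is also odd, and hence has $\pi$-mean zero. By
\eqref{eq:gap},
\[
 \gamma_{N,\beta}\,(1-\pi(T))\le N\pi(T).
\]
Applying \eqref{eq:gap} to the $N$ coordinate functions and summing gives
$\gamma_{N,\beta}\le1$. Hence $\gamma_{N,\beta}\le(N+1)\pi(T)$.

It remains to cover $T$. Let $x'$ be within distance $1/N$ of
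$x\in\Sigma$, and choose
$\eta\in\delta\Z\cap[\eta_x+\delta,\eta_x+2\delta]$. Then
$\delta\le\eta\le2L$ and $(\eta^3-\eta_x^3)/(3L^2)\le8\delta$. By
Lemma~\ref{lem:newton}, the point $x$ satisfies both inequalities
defining $\cB(a+9\delta,\eta)$ with a margin of at least $\delta$. Under
parallel transport from $x$ to $x'$, each of $h$, $g$ and $A$ changes by
at most $L/N$, the last in operator norm. The map $A\mapsto A_+$ is the
Hilbert--Schmidt projection onto a convex cone, so $A_+$ changes by at
most $L/\sqrt N$. As $\eta\ge\delta$ and $|g|\le L$, every term in the
two inequalities changes by $O_{L,\delta}(N^{-1/2})$. Thus
$x'\in\cB(a+9\delta,\eta)$ for large $N$.
\end{proof}

\section{The weight of the bottleneck: proof of Theorem~\ref{thm:main}}
\label{sec:mass}

\subsection{The Gaussian integral}

Define
\[
 M_N(a,\eta)=\int_{\cB(a,\eta)}e^{-\beta Nh}\,
 \mathbf 1_{\{(h,\omega_N)\in\cK\}}\dd\nu .
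\]

\begin{proposition}[Expected weight]\label{prop:mass}
For fixed $\beta\ge8L$, $a\ge E_1$ and $\eta>0$,
\[
 \limsup_{N\to\infty}\frac1N\log\E M_N(a,\eta)
 \le\beta a-\frac12\log(\beta e)+\XiEK(-E_1)+4L(a-E_1)
 +\frac{L^3}{\sqrt\beta}.
\]
\end{proposition}

\begin{proof}
By Fubini's theorem and isotropy, $\E M_N(a,\eta)$ is an expectation at
one fixed point of $S$. Put $\theta=\beta-4L\ge\beta/2$ and
$B=A_++\eta$. On $\cB(a,\eta)$ we have $h\ge-a$, $\lambda_1(A)\le3\eta$
and
\[
 -\beta h\le\beta a-4L(h+a)-\frac{\theta\eta^3}{3L^2}
 -\frac\theta2\langle g,B^{-1}g\rangle .
\]
Insert this bound, and keep only the constraints $h\ge-a$,
$\lambda_1(A)\le3\eta$ and $(h,\omega_N)\in\cK$. None of them involves
$g$. By Lemma~\ref{lem:law} we can therefore integrate over $g$ first:
\[
 \E_g\,e^{-\frac{\theta N}2\langle g,B^{-1}g\rangle}
 =\det(1+\theta\xi'B^{-1})^{-1/2}
 \le(\theta\xi')^{-n/2}(\det B)^{1/2}.
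\]
Next integrate over $G$ using \eqref{eq:det-half}, and over
$(h,\omega_N)$ using \eqref{eq:laplace}. In view of \eqref{eq:Psi}, the
limit superior is at most
\begin{equation}\label{eq:exponent}
 \beta a-\frac12\log(\theta e)
 +\Bigl(L\eta-\frac{\theta\eta^3}{3L^2}\Bigr)
 +\sup_{(u,\omega)\in\cK,\ u\ge-a}
 \bigl\{\Psi_{1/2}(u,\omega)-4L(u+a)\bigr\}.
\end{equation}

Let $(u,\omega)$ be as in the supremum, and let $u'$ lie between $u$ and
$-E_1$. Then $|u'|\le L$, and $|t(u',\omega)|\le3.4L$ by \eqref{eq:xi}.
So \eqref{eq:lip} gives
$|\partial_u\Psi_{1/2}(u',\omega)|\le L+1.2(\frac12+1.7L)\le4L$. Since
$|u+E_1|\le(u+a)+(a-E_1)$, the supremum is at most
$\XiEK(-E_1)+4L(a-E_1)$.

The term in parentheses in \eqref{eq:exponent} is largest at
$\eta=\sqrt{L^3/\theta}$, where it equals
$\frac23L^{5/2}/\sqrt\theta\le L^{5/2}/\sqrt\beta$. Replacing $\theta$
by $\beta$ in the logarithm costs $\frac12\log(\beta/\theta)\le4L/\beta$.
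These two errors add up to less than $L^3/\sqrt\beta$.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\delta\in(0,1)$. By Lemma~\ref{lem:derivatives} and
Proposition~\ref{prop:layer}, with probability tending to one
Proposition~\ref{prop:bottleneck} applies with $a=E_1+\delta$ and gives
\[
 \gamma_{N,\beta}Z_{N,\beta}
 \le(N+1)\sum_{\eta\in\delta\Z\cap(0,2L]}M_N(E_1+10\delta,\eta).
\]
The number of terms does not depend on $N$. By
Proposition~\ref{prop:mass} and Markov's inequality, with probability
tending to one,
\[
 \frac1N\log(\gamma_{N,\beta}Z_{N,\beta})
 \le\beta E_1-\frac12\log(\beta e)+\XiEK(-E_1)+\frac{L^3}{\sqrt\beta}
 +(10\beta+40L+1)\delta .
\]
Since $\frac1N\log Z_{N,\beta}\to F_\xi(\beta)$ in probability and
$\delta$ is arbitrary, \eqref{eq:main} follows.
\end{proof}

\section{Discussion and limitations}

\paragraph{The threshold assumption.}
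In \citet{BK26}, the inequality $E_1>E_2$ provides a layer in which all
saddles have index one and a uniform stable gap. Our proof never looks at
the second eigenvalue of a Hessian, so it has no use for this. The
inequality $E_0>E_1$ is not needed for \eqref{eq:main} to be true either.
It still matters for the interpretation: as $F_\xi(\beta)/\beta\to E_0$,
it guarantees that the right side of \eqref{eq:main} is positive for
large $\beta$. Without it the bound may be vacuous.

\paragraph{What is not shown.}
The result is only a lower bound on the relaxation time, and it does not
say where typical transitions occur. Evenness is used to center the test
functions, so mixtures with odd degrees are not covered. The onset $L^6$
in Corollary~\ref{cor:onset} exceeds $10^{16}$. It is computable, but it
says nothing about the temperatures used in simulations.

\appendix

\section{GOE determinant estimates}\label{app:goe}

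We use three published facts.
\begin{enumerate}
 \item \emph{Wigner's theorem} \citep[Theorem~2.1.1]{AGZ10}. The mean
 empirical eigenvalue law of $G$ converges weakly to
 $\rho_{\mathrm{sc}}$. Its second moment is bounded, so the convergence
 is uniform over $1$-Lipschitz test functions.
 \item \emph{Gaussian concentration} \citep[Theorem~5.5]{BLM13}. If $X$
 is an $\ell$-Lipschitz function of independent standard Gaussians, then
 $\E e^{q(X-\E X)}\le e^{q^2\ell^2/2}$ for all real $q$. Its application
 to spectral statistics follows \citet{GZ00}.
 \item \emph{Large deviations of the extreme eigenvalue}
 (\citealp{BDG01}; see also \citealp[Theorem~A.1]{ABC13}). For each
 $s\in\R$, $\Pp(\lambda_1(G)\le s)\le e^{-N(J(s)-o(1))}$. This is uniform
 on compact sets, since the left side is monotone in $s$ and $J$ is
 continuous.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
For $\tau\in\{0,\eta\}$ let $\phi(\lambda)=\log\max\{|\lambda+\tau|,\eta\}$
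and $X=\tr\phi(A)$. Then $|\det A|\le e^X$ when $\tau=0$, and
$\det(A_++\eta)\le e^X$ when $\tau=\eta$. Let
$\mathcal E=\{\lambda_1(A)\le3\eta\}$. It suffices to show that, for
$r\in\{\frac12,1\}$ and uniformly on $\cK$,
\begin{equation}\label{eq:common}
 \E[e^{rX};\mathcal E]\le e^{N(rD-J(t)+L\eta+o(1))}.
\end{equation}
Indeed, this gives \eqref{eq:det-half} directly, and \eqref{eq:det-one}
on letting $\eta\downarrow0$.

The function $\phi$ is $\eta^{-1}$-Lipschitz. By the Hoffman--Wielandt
inequality, $X$ is a $\sqrt{2\xi''}/\eta$-Lipschitz function of the
standardized entries of $G$. H\"older's inequality with exponent
$\sqrt N$ and fact~(2) give
\[
 \E[e^{rX};\mathcal E]\le e^{r\E X+O(\sqrt N)}\,
 \Pp(\mathcal E)^{1-1/\sqrt N}.
\]
The limiting eigenvalue density of $A$ is at most $1/(\pi\sqrt{\xi''})$.
By fact~(1), \eqref{eq:xi} and \eqref{eq:lip},
\[
 \frac{\E X}N\le\frac12\log\xi''
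 +\Omega\Bigl(t-\frac\tau{\sqrt{\xi''}}\Bigr)
 +\frac1{\pi\sqrt{\xi''}}\int_{-\eta}^\eta\log\frac\eta{|s|}\dd s+o(1)
 \le D+\eta+o(1).
\]
On $\mathcal E$ we have $\sqrt{n/N}\,\lambda_1(G)\le t+\eta$. By
fact~(3), \eqref{eq:lip} and $t\ge-L$,
\[
 \frac1N\log\Pp(\mathcal E)\le-J(t+\eta)+o(1)
 \le-J(t)+\tfrac12L\eta+o(1).
\]
Since $r\eta+\frac12L\eta\le L\eta$, these three bounds give
\eqref{eq:common}.
\end{proof}

\section{Derivatives of the Hamiltonian}\label{app:geometry}

Write $\partial^kh$ for the Euclidean derivatives of the polynomial $h$.
At $x\in S$, the gradient $g$ is the restriction of $\partial h$ to
$x^\perp$, and
\begin{equation}\label{eq:hessian}
 W=\partial h[x],\qquad A=\partial^2h|_{x^\perp}-W,\qquad
 W=\sqrt{\xi''}\,t(h,\omega_N).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:law}]
Differentiate the identity $\E h(x)h(x')=\xi(\langle x,x'\rangle)/N$,
valid on $\R^N$, at $x'=x$. Let $i,j,k,l$ index an orthonormal basis of
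$x^\perp$. The three Gaussian families $(h,W)$, $(\partial_ih)$ and
$(\partial_{ij}h)$ are mutually uncorrelated, and
\begin{gather*}
 N\Var h=1,\qquad N\Cov(h,W)=\xi',\qquad N\Var W=\xi'+\xi'',\\
 N\Cov(\partial_ih,\partial_jh)=\xi'\delta_{ij},\qquad
 N\Cov(\partial_{ij}h,\partial_{kl}h)
 =\xi''(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}).
\end{gather*}
Thus $\omega_N=W-\xi'h$ is independent of $h$ and has variance $v^2/N$,
and $\partial^2h|_{x^\perp}=\sqrt{\xi''n/N}\,G$. Now use
\eqref{eq:hessian}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:derivatives}]
Let $\|Y^{(p)}\|$ be the maximum of $Y^{(p)}(x_1,\dots,x_p)$ over unit
vectors. For $q_i\in[-1,1]$ one has $1-\prod_iq_i\le\sum_i(1-q_i)$. The
increments of $Y^{(p)}$ are therefore dominated in $L^2$ by those of
$\sum_i\langle\zeta_i,x_i\rangle$, where the $\zeta_i$ are independent
standard Gaussian vectors. The Sudakov--Fernique inequality gives
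$\E\|Y^{(p)}\|\le p\sqrt N$. By Gaussian concentration, with probability
tending to one $\|Y^{(p)}\|\le2p\sqrt N$ for all $p\in P$. On this event,
at every point of $S$,
\[
 \|\partial^kh\|\le\sum_{p\in P}2p|\gamma_p|\,\frac{p!}{(p-k)!}
 \qquad(0\le k\le3).
\]
Hence $|h|$, $|g|$ and $|W|$ are at most $L$. This gives
$(h,\omega_N)\in\cK$; note that $\omega_N$ vanishes identically when
$v=0$, by Euler's identity.

A parallel unit field $z$ along a geodesic $x(s)$ with unit velocity $e$
satisfies $\dot z=-\langle z,e\rangle x$. By \eqref{eq:hessian},
\[
 \langle z,(\nabla_eA)z\rangle
 =\partial^3h[e,z,z]-2\langle z,e\rangle\,\partial^2h[x,z]
 -\partial^2h[e,x]-\partial h[e].
\]
Since $p(p-1)(p-2)+3p(p-1)+p=p^3$, the right side has absolute value at
most $2\sum_p|\gamma_p|p^4\le L$. As $\nabla_eA$ is symmetric, this
bounds its operator norm.
\end{proof}

\end{document}
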